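\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MS}{\mathrm{MS}_{\mathbf r}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Global guarantees for multiresolution low-rank tensor formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a direct algorithm for the multiresolution low-rank format of Mickelin and Karaman, for which only a local convergence theorem was known. The algorithm needs no initial guess. For every input tensor, it recovers each scale of any separated decomposition up to a multiple of the residual, and its constant has optimal order in the angle of separation. Separation is generic under a mild rank bound, and for matrices it follows from the hypotheses of the local theorem. Below an explicit residual threshold, the original alternating algorithm converges linearly from this output to the unique global optimum, or to within second order of it when TT-SVD rounding is used. Without separation, we show that the tensor problem is NP-hard, and we obtain quasi-optimal approximations of all matrices at the prescribed ranks and of all tensors at larger ranks.
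\end{abstract}

\maketitle

\section{Introduction}
Large arrays are commonly stored in low-rank formats such as the tensor-train (TT) format \cite{Os}. A major attraction of this format is that a sequence of singular value decompositions, the TT-SVD, approximates any input nearly optimally. For data with features of different sizes, Mickelin and Karaman \cite{MK} proposed storing a sum $X=X_0+\ldots+X_L$ of low-rank tensors on nested grids, and found that it compresses images and videos better than a single low-rank tensor.

This article concerns the problem of computing such a sum from a given tensor $T$. The method of \cite{MK} updates one scale at a time, and its guarantee \cite[Thm.~B.1]{MK} is local. It assumes that the base format is a smooth manifold, that the optimal decomposition is isolated and has additive ranks, and that the errors of all iterates keep a fixed angle to certain tangent spaces. The last assumption cannot be checked in advance. If the residual $R=T-X$ and the initial errors are below an unspecified constant, a reordered version of the method, with optimal rounding, then eventually comes within $C_k\|R\|$ of each $X_k$. Convergence of the whole sequence is obtained only for $R=0$.

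We know of no stronger guarantee for this format, although several neighbouring problems have been studied. Ong and Lustig \cite{OL} analyze a convex relaxation for sums of blockwise low-rank matrices, and Rozada and Marques \cite{RM} fit sums of differently reshaped low-rank tensors. These are different formats. A single matrix term with constrained rank, row space and column space can be fitted in closed form \cite{FT}, and Soto-Quiros et al.\ \cite{SQ} develop fast numerical methods for several terms. Lewis and Malick \cite{LM} prove local convergence of alternating projections on manifolds, and Budzinskiy \cite{Bu} allows quasi-optimal projections. The closest work to our method is that of Cai, Cai and Zhang \cite{CCZ}. They fill in a missing block of a nearly low-rank matrix by a Schur complement, as in skeleton approximation \cite{GTZ}, while capping the norm of the interpolation matrix. We borrow both ideas.

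Our starting point is that the coarse scales occupy one corner of an unfolding of $T$, so that the fine scales can be recovered by treating this corner as missing. This requires only a static angle $\theta$ between the fine terms and the coarse grids. Our main result, Thm.~\ref{thm:main}, shows that the resulting tensors $Y_k$ have the prescribed ranks and satisfy
\[
\|Y_k-X_k\|\le \frac{12(1+q)}{\sin^2\theta}\,\|T-X\|\qquad\text{for every tensor }T,
\]
where $q$ is the quasi-optimality constant of the rounding procedure. This is the estimate of \cite{MK} with an explicit constant, and with no initial guess, no bound on the residual, no smoothness assumption and no condition on iterates. For matrices, it covers every decomposition admitted in \cite{MK}. For small residuals we go on to find the global optimum itself, using the alternating algorithm in its original order. For tensor trains, we also show that the angle assumption on the iterates can be deleted from the local theorem, whereas its remaining hypotheses do not suffice for any efficient global method unless $\mathrm P=\mathrm{NP}$.

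Section~\ref{sec:notation} fixes notation and Section~\ref{sec:sep} introduces separated decompositions. Section~\ref{sec:direct} contains the direct algorithm and the main result, and Section~\ref{sec:alt} treats the alternating algorithm. Section~\ref{sec:all} describes what can be done without separation. The longer proofs are in Appendices~\ref{app:conv} and~\ref{app:hard}.

\section{Notation}\label{sec:notation}
Fix an order $d\ge2$, a batch size $b\ge2$ and grid sizes $n_0<\ldots<n_L=n$ that are powers of $b$, with $L\ge1$. Write $m=L+1$. In \cite{MK}, $n_k=b^k$ and ranks may vanish. We leave out the grids of rank zero instead, so all rank bounds are positive. If this removes the finest grid, $T$ is first averaged onto the finest remaining one, which does not change the minimizers.

Let $V_k\subseteq\mathbb R^n$ consist of the vectors that are constant on each of $n_k$ consecutive blocks of equal length, and put $V_{-1}=\{0\}$. We write $P_U$ for the orthogonal projection onto a subspace $U$, and set $P_k=P_{V_k}$, $\cV_k=V_k^{\otimes d}$ and $\cP_k=P_k^{\otimes d}$. A tensor on the $k$th grid is identified with its piecewise constant extension in $\cV_k$. The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $A^+$ is the pseudoinverse.

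Let $\cM_k\subseteq\cV_k$ be the set of tensors of rank at most $r_k$ in the base format. The multiresolution format is
\[
\MS=\cM_0+\ldots+\cM_L .
\]
A \emph{decomposition} is a tuple $\bX=(X_0,\ldots,X_L)$ with $X_k\in\cM_k$, and $X$ denotes its sum. It is \emph{optimal} for $T$ if it minimizes $\|T-X\|$, and \emph{isolated} if no other decomposition near it has the same sum. Its heads and tails are
\[
H_k=X_0+\ldots+X_{k-1},\qquad Z_k=X_k+\ldots+X_L .
\]
The unfolding at the cut $\nu\in\{1,\ldots,d-1\}$ is the matrix whose rows are indexed by the first $\nu$ modes. In the TT-format, $r_k$ is a vector and $r_{k,\nu}$ bounds the rank of this unfolding. We put $s_k=r_k+\ldots+r_L$.

We assume maps $\round_k:\cV_k\to\cM_k$ with $\|A-\round_k(A)\|\le q\dist(A,\cM_k)$. Optimal rounding has $q=1$, and the TT-SVD has $q=\sqrt{d-1}$ \cite{Os}. The two agree for matrices. One sweep of the \emph{alternating algorithm} \cite[Alg.~1]{MK} performs the updates
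\begin{equation}\label{eq:sweep}
Y_k\leftarrow\round_k\Bigl(\cP_k\bigl(T-\textstyle\sum_{j\ne k}Y_j\bigr)\Bigr),\qquad k=0,\ldots,L .
\end{equation}

\section{Separated decompositions}\label{sec:sep}
Fix a cut $\mu$, and regard tensors as matrices by unfolding them there. For the scale $k$, call the vectors in $V_{k-1}^{\otimes\mu}$ and $V_{k-1}^{\otimes(d-\mu)}$ \emph{coarse}, and the vectors orthogonal to these spaces \emph{fine}. In orthonormal bases listing coarse vectors first,
\begin{equation}\label{eq:blocks}
T=\begin{bmatrix}A&B\\C&D\end{bmatrix}.
\end{equation}
The tensors in $\cV_{k-1}$ are exactly those supported in the upper left block, and we identify them with this block.

\begin{definition}
Let $0<\theta<\pi/2$. A decomposition is \emph{$\theta$-separated} if, for $k=1,\ldots,L$, every nonzero vector in the column space or row space of $Z_k$ makes an angle of at least $\theta$ with the corresponding coarse space. We write $\tau=\cot\theta$ and $K=1+\tau^2=1/\sin^2\theta$.
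\end{definition}

On the column space of $Z_k$, the coarse part of a vector is then a linear function of its fine part, with norm at most $\tau$. The same is true of the row space. Extending these functions by zero gives matrices $\Phi,\Psi$ of spectral norm at most $\tau$ such that $J=\begin{bmatrix}I&-\Phi\end{bmatrix}$ and $N=\bigl[\begin{smallmatrix}I\\-\Psi\end{smallmatrix}\bigr]$ satisfy
\begin{equation}\label{eq:JN}
JZ_k=0,\qquad Z_kN=0,\qquad \|J\|_2,\|N\|_2\le\sqrt K .
\end{equation}

\begin{lemma}\label{lem:sep}
~\begin{enumerate}
\item A decomposition is separated for some $\theta$ if and only if, for each $k\ge1$, the column and row spaces of $X_k$ contain no nonzero vector that is coarse for the scale $k$. In that case, the column space of $Z_k$ is the direct sum of those of $X_k,\ldots,X_L$, and likewise for rows.
\item In the TT-format, if $r_{k,\mu}\le n_k-n_{k-1}$ for all $k\ge1$, then almost every choice of cores gives a separated decomposition.
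\item For $d=2$, every isolated decomposition is separated.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the fact that if some matrices have independent column spaces and independent row spaces, then the column and row spaces of their sum are the direct sums.

(1) The column space of $X_j$ lies in $V_j^{\otimes\mu}$. If it meets $V_{j-1}^{\otimes\mu}$ trivially for each $j\ge k$, these column spaces are independent and their sum meets $V_{k-1}^{\otimes\mu}$ trivially. The same holds for rows, which proves separation and the last claim. Conversely, separation of $Z_{k+1}$ lets us apply the fact to $Z_k=X_k+Z_{k+1}$. The column and row spaces of $X_k$ therefore lie in those of $Z_k$, and contain no nonzero coarse vector.

(2) By (1), it suffices that the lower right block of $X_k$ have rank $r_{k,\mu}$. This happens for $\sum_{a\le r_{k,\mu}}v^{\otimes(\mu-1)}\otimes h_a\otimes h_a\otimes v^{\otimes(d-\mu-1)}$, with $0\ne v\in V_k$ and orthonormal $h_a\in V_k\cap V_{k-1}^\perp$. Some minor of that size is thus a nonzero polynomial in the cores.

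(3) Suppose the column space of $X_k$ contains a nonzero $u\in V_{k-1}$. Choose a nonzero $v\in V_{k-1}$ in the row space of $X_{k-1}$, or any nonzero $v\in V_{k-1}$ if $X_{k-1}=0$. The matrices $X_{k-1}+tuv^T$ and $X_k-tuv^T$ obey the rank bounds for all $t$, so $\bX$ is not isolated. Rows are treated in the same way.
\end{proof}

\subsection{Motivating example}
Even for separated decompositions, the alternating algorithm can fail from the zero initial guess used in \cite{MK}. Take $d=2$, $(n_0,n_1)=(2,4)$, $\mathbf r=(1,2)$, and an orthonormal basis $e_1,\ldots,e_4$ with $e_1,e_2\in V_0$. The terms
\[
X_0=e_2e_2^T,\qquad X_1=2(e_1+e_3)(e_1+e_3)^T+e_4e_4^T
\]
are $\pi/4$-separated. For $T=X$, the first update gives $Y_0=2e_1e_1^T$. The matrix $T-Y_0$ has singular values $\sqrt5\pm1$ on the span of $e_1,e_3$, and its other singular values equal $1$. Hence $Y_1$ is its part on that span. Now $\cP_0(T-Y_1)=\cP_0T$, so the iteration is stuck at error $\sqrt2$. The algorithm of the next section recovers $X_0$ and $X_1$ exactly.

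\section{Direct decomposition algorithm}\label{sec:direct}
If $T=X$, Eq.~\eqref{eq:JN} shows that $H_k=A-\Phi C$ and $B=\Phi D$. We would therefore like to solve the second equation for $\Phi$. This is unstable for a general $T$, so Alg.~\ref{alg} solves it only on a subspace where $\|Bx\|\le2\tau\|Dx\|$. All heads are estimated independently of each other, which keeps errors from accumulating across scales.

\begin{algorithm}
\caption{Direct multiresolution decomposition}\label{alg}
\begin{algorithmic}[1]
\Require Tensor $T$, rank bounds $\mathbf r$, cut $\mu$, angle $\theta$.
\Ensure Decomposition $\bY$.
\State $\widehat H_0=0$, \ $\widehat H_{L+1}=T$
\For{$k=1:L$}
\State Split $T$ into the blocks $A,B,C,D$ of Eq.~\eqref{eq:blocks}
\State $\Omega=$ projection onto the negative eigenspaces of $B^TB-4\tau^2D^TD$
\State $\widehat\Phi=B\Omega(D\Omega)^+$, \ $\widehat H_k=A-\widehat\Phi C\in\cV_{k-1}$
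\EndFor
\State $Y_k=\round_k(\widehat H_{k+1}-\widehat H_k)$ for $k=0,\ldots,L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bX$ be a $\theta$-separated decomposition, let $T$ be any tensor, and put $R=T-X$.
\begin{enumerate}
\item For any base format, the output of Alg.~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|Y_k-X_k\|\le12(1+q)K\|R\|,\qquad k=0,\ldots,L .
\end{equation}
\item In the TT-format, suppose that each $X_k$ has rank exactly $r_k$. Let $\sigma$ be the smallest nonzero singular value among all unfoldings of the $X_k$ and the unfoldings of $Z_1,\ldots,Z_L$ at $\mu$. There are absolute constants $c,c'>0$ such that, if
\[
\|R\|\le\frac{c\,\sigma}{d^{3/2}m^6K^6},
\]
then $T$ has exactly one optimal decomposition $\bY^\circ$. Started at the output of Alg.~\ref{alg}, the alternating algorithm converges linearly, with factor $1-1/(4mK^2)$ per sweep. With optimal rounding, its limit is $\bY^\circ$. With the TT-SVD, each term of the limit is within $c'dm^3K^5\|R\|^2/\sigma$ of the corresponding term of $\bY^\circ$.
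\end{enumerate}
\end{theorem}

Part (2) is proved in Appendix~\ref{app:conv}.

\begin{proof}[Proof of part (1)]
Fix $1\le k\le L$ and write $\Omega'=I-\Omega$. The definition of $\Omega$ gives
\[
\|B\Omega x\|\le2\tau\|D\Omega x\|\quad\text{for all }x,\qquad 2\tau\|D\Omega'\|\le\|B\Omega'\| .
\]
By the first inequality, $\widehat\Phi D\Omega=B\Omega$ and $\|\widehat\Phi\|_2\le2\tau$. The matrix $B-\Phi D$ is the right block of $JT$. Since $JZ_k=0$ and $H_k$ has no fine columns, it is also the right block of $JR$, and so has norm at most $\sqrt K\|R\|$. The second inequality now gives
\[
\|B\Omega'\|\le\tau\|D\Omega'\|+\sqrt K\|R\|\le\tfrac12\|B\Omega'\|+\sqrt K\|R\| .
\]
Thus $\|B\Omega'\|\le2\sqrt K\|R\|$, and
\[
\|B-\widehat\Phi D\|=\|(B-\widehat\Phi D)\Omega'\|\le\|B\Omega'\|+2\tau\|D\Omega'\|\le4\sqrt K\|R\| .
\]
Put $\widehat J=\begin{bmatrix}I&-\widehat\Phi\end{bmatrix}$, so that $\|\widehat J\|_2\le2\sqrt K$. We evaluate $\widehat JTN$ once from the blocks of $T$, and once from $T=H_k+Z_k+R$ and $Z_kN=0$. This yields
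\[
\widehat H_k-(B-\widehat\Phi D)\Psi=\widehat JTN=H_k+\widehat JRN .
\]
Hence $\|\widehat H_k-H_k\|\le(4\tau\sqrt K+2K)\|R\|\le6K\|R\|$. The same bound holds for $k=0$ and $k=L+1$, where $H_0=0$ and $H_{L+1}=X$. The tensor $\widehat H_{k+1}-\widehat H_k$ therefore lies in $\cV_k$, within $12K\|R\|$ of $X_k\in\cM_k$. Rounding moves it by at most $q$ times this distance.
\end{proof}

\subsection{Optimality of the constant}
Take $d=2$, $(n_0,n_1)=(1,2)$ and $\mathbf r=(1,1)$. In the block form of Eq.~\eqref{eq:blocks}, let
\[
T=\begin{bmatrix}0&\tau\\\tau&0\end{bmatrix},\qquad
X_0^\pm=\begin{bmatrix}\mp\tau^2&0\\0&0\end{bmatrix},\qquad
X_1^\pm=\begin{bmatrix}\pm\tau^2&\tau\\\tau&\pm1\end{bmatrix}.
\]
Both decompositions are $\theta$-separated and have residual of norm $1$, while $\|X_1^+-X_1^-\|\ge\sqrt2K$. No method can therefore satisfy Eq.~\eqref{eq:main} with a constant below $K/\sqrt2$.

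The angle must also be an input. The matrix $\bigl[\begin{smallmatrix}0&1\\1&\varepsilon\end{smallmatrix}\bigr]$ has a separated decomposition with zero residual and terms of norm at least $1/\varepsilon$. The zero decomposition is separated at every angle and has bounded residual. For small $\varepsilon$, no single output satisfies Eq.~\eqref{eq:main} for both.

\subsection{Cost}
Let $T$ be given as a tensor train with ranks at most $\bar r$. Factor its unfolding as $FG^T$ with $\bar r$ columns, and split the factors into coarse and fine rows. Then
\[
\widehat H_k=F_c(I-M)G_c^T,\qquad M=G_f^T\Omega(D\Omega)^+F_f .
\]
By the polar decomposition, the $\bar r\times\bar r$ matrix $M$ is unchanged when $F_c,F_f,G_f$ are replaced by the square roots of their Gram matrices. These Gram matrices are found by contracting the cores of $T$ once, and the averaged cores on each grid. Each $\widehat H_k$ is thus a tensor train with ranks at most $\bar r$. Since $\sum_kn_k\le2n$, Alg.~\ref{alg} with TT-SVD rounding costs $\mathcal O(dn\bar r^3)$. This is within the bound given in \cite{MK} for a single alternating sweep.

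\section{Convergence of the alternating algorithm}\label{sec:alt}
Part (2) of Thm.~\ref{thm:main} rests on a local theorem that does not require separation. Fix a decomposition $\bX$. We make two assumptions, neither of which refers to the iterates.

\begin{assumption}[regular rounding]\label{as:round}
Each $\cM_k$ is closed, and near $X_k$ it is a smooth manifold. Let $\cT_k$ be its tangent space at $X_k$ and $\Pi_k=P_{\cT_k}$. There is an $\ell>0$ such that, for all $A,A'\in\cV_k$ within distance $t\le1/\ell$ of $X_k$,
\begin{equation}\label{eq:reg}
\|\round_k(A')-\round_k(A)-\Pi_k(A'-A)\|\le\ell t\|A'-A\| .
\end{equation}
For optimal rounding, this is required for every choice of nearest points.
\end{assumption}

\begin{assumption}[independence]\label{as:ind}
There is a $K\ge1$ such that $\|\xi_0+\ldots+\xi_k\|\le K\|\xi_0+\ldots+\xi_L\|$ for all $k$ and all $\xi_j\in\cT_j$.
\end{assumption}

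The second assumption says that the sum of the tangent spaces is direct. The first holds for optimal rounding onto any closed set that is a smooth manifold near $X_k$, because the nearest-point map is then single-valued and smooth near $X_k$, with derivative $\Pi_k$ at $X_k$ \cite{LM}.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:round} and~\ref{as:ind}, put $\delta=10^{-6}/(\ell m^6K^6)$. Suppose that $R=T-X$ and the initial guess satisfy $\|R\|\le\delta$ and $\|Y_k^{(0)}-X_k\|\le24K\delta$ for all $k$.
\begin{enumerate}
\item The sweeps in Eq.~\eqref{eq:sweep} converge to a limit $\bY^*$ that does not depend on the initial guess, and
\[
\|Y_k^{(i)}-Y_k^*\|\le\ell^{-1}\Bigl(1-\frac1{4mK^2}\Bigr)^i .
\]
\item Let $\bY^\circ$ be optimal for $T$, with $\|Y_k^\circ-X_k\|\le8K\|R\|$ for all $k$. If the rounding is optimal, then $\bY^*=\bY^\circ$. If it is not, but optimal rounding also satisfies Eq.~\eqref{eq:reg}, then $\|Y_k^*-Y_k^\circ\|\le12000\,\ell m^3K^5\|R\|^2$.
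\end{enumerate}
\end{theorem}

The next lemma verifies both assumptions for tensor trains.

\begin{lemma}\label{lem:tt}
In the TT-format, suppose that each $X_k$ has rank exactly $r_k$, and that the nonzero singular values of its unfoldings are at least $\sigma$.
\begin{enumerate}
\item Assumption~\ref{as:round} holds with $\ell=2304\,d/\sigma$, both for the TT-SVD and for optimal rounding.
\item If $\bX$ is $\theta$-separated, Assumption~\ref{as:ind} holds with $K=1/\sin^2\theta$.
\item If $\bX$ is isolated and $X$ has rank $r_0+\ldots+r_L$, Assumption~\ref{as:ind} holds for some $K$.
\end{enumerate}
\end{lemma}

Both results are proved in Appendix~\ref{app:conv}. Part (3) describes the setting of \cite[Thm.~B.1]{MK} with the angle assumption removed. (Rank additivity is not imposed there on the one-point grid. The tangent space of a term on that grid is the whole scale, so the angle assumption already excludes such a term.) Taking $\bY^\circ=\bX$ in Thm.~\ref{thm:local}, we see that in this setting the unmodified algorithm with optimal rounding converges linearly to the optimal decomposition, also when $R\neq0$.

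\section{Approximation without separation}\label{sec:all}
For tensors, a global result at the prescribed ranks needs some hypothesis, and those of the local theorem are not enough.

\begin{theorem}\label{thm:hard}
Consider the TT-format with two scales.
\begin{enumerate}
\item For each fixed $d\ge3$, given $T$ in full format and $\mathbf r$, it is NP-hard to distinguish $T\in\MS$ from $\dist(T,\MS)\ge1$.
\item Let $T$ be given as a tensor train, with $d$ part of the input. It is NP-hard to approximate the coarse term of some decomposition of $T$ with error below $1/2$. This remains so under the promise that $T\in\MS$, that $T$ has rank $r_0+r_1$, and that all its decompositions are isolated.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Matrices, in contrast, need no hypothesis at all. The proof below combines the error analysis of incremental SVDs \cite{HLR} with rank conditions of the kind that define matrix Schubert varieties \cite{Fu}.

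\begin{theorem}\label{thm:matrix}
Let $d=2$. For every $T$, $\mathbf r$ and $\varepsilon>0$, a decomposition $\bY$ with
\[
\|T-Y\|\le\sqrt{2L+1}\,\dist(T,\MS)+\varepsilon
\]
can be computed from $2L+2$ singular value decompositions and one LU factorization.
\end{theorem}

The term $\varepsilon$ cannot be dropped, because $\MS$ is in general not closed \cite[Thm.~4.1]{MK}.

\begin{proof}
Let $Q_k=I-P_{k-1}$ and $\gamma=\dist(T,\MS)$. For $X\in\MS$, the matrices $Q_kX=Q_kZ_k$ and $XQ_k$ have rank at most $s_k$. So $Q_kT$ and $TQ_k$ are within $\gamma$ of the matrices of rank at most $s_k$, and the same is true after multiplying them by orthogonal projections.

Set $U_{L+1}=\{0\}$. For $k=L,\ldots,0$, put $E_k=(V_k\cap V_{k-1}^\perp)\oplus U_{k+1}\subseteq V_{k-1}^\perp$, and let $U_k\subseteq E_k$ be the column space of a best approximation of $P_{E_k}T$ of rank at most $s_k$. Write $U=U_0$. Then $Q_kU\subseteq U_k$, so $\dim Q_kU\le s_k$. Moreover, $U^\perp$ is the orthogonal sum of the spaces $E_k\cap U_k^\perp$, and the projection of $T$ onto each of them has norm at most $\gamma$. Hence $\|T-P_UT\|^2\le(L+1)\gamma^2$.

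The same procedure, applied to $(P_UT)^T$, gives a subspace $W$ with $\dim Q_kW\le s_k$. Its step $k=0$ makes no error, since $\rank P_UT\le s_0$. Therefore
\[
\|T-P_UTP_W\|^2=\|T-P_UT\|^2+\|P_UT-P_UTP_W\|^2\le(2L+1)\gamma^2 .
\]

It remains to split $P_UTP_W$ into scales. The space $U\cap V_{k-1}$ has codimension at most $s_k$ in $U$. We can therefore order an orthonormal basis of $U$, and pad it with zero columns, to get $F\in\mathbb R^{n\times s_0}$ whose $i$th column lies in $V_{k-1}$ whenever $i>s_k$. Choose $G$ in the same way for $W$, so that $P_UTP_W=FMG^T$ with $M=F^TTG$. For all but finitely many $t$, the leading principal minors of $M+tI$ are nonzero, and then $M+tI=M_1M_2^T$ with $M_1,M_2$ lower triangular. The columns $f_i$ of $FM_1$ and $g_i$ of $GM_2$ still lie in $V_{k-1}$ for $i>s_k$. With $s_{L+1}=0$, it follows that
\[
Y_k=\sum_{s_{k+1}<i\le s_k}f_ig_i^T\in\cM_k,\qquad Y=P_UTP_W+tFG^T .
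\]
Take $|t|\le\varepsilon/\sqrt{s_0}$.
\end{proof}

For tensors, the hardness can be avoided by enlarging the ranks. We compress the layers of a Laplacian pyramid \cite{BA} with a variant of the TT-SVD that keeps them orthogonal.

\begin{theorem}\label{thm:tensor}
In the TT-format, for every $T$ and $\mathbf r$, one can compute from $2m(d-1)$ singular value decompositions mutually orthogonal tensors $Y_k\in\cV_k$ of TT-rank at most $2s_k$ such that
\[
\Bigl\|T-\sum_kY_k\Bigr\|\le\sqrt{d-1}\,\dist(T,\MS).
\]
If the bounds $r_{k,\nu}$ do not depend on $\nu$, the cores of the $Y_k$ need at most $47$ times the storage allowed by $\mathbf r$.
\end{theorem}
\begin{proof}
Let $\Delta_k=\cP_k-\cP_{k-1}$. Fix $k$ and put $S^0=\Delta_kT$. For $\nu=1,\ldots,d-1$, unfold $S^{\nu-1}$ at $\nu$, split its rows into a coarse and a fine block, and truncate each block to rank $s_{k,\nu}$. Call the result $S^\nu$, and set $Y_k=S^{d-1}$.

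We have $S^\nu=\pi_\nu S^{\nu-1}$, where $\pi_\nu$ acts on the first $\nu$ modes by projecting onto the retained left singular vectors with nonzero singular values. Put $\pi_0=I$. The projection $\pi_{\nu-1}$ commutes with $P_{k-1}^{\otimes\nu}$, so the vectors retained at step $\nu$ lie in its range. The ranges of the $\pi_\nu$ are thus nested. It follows that $Y_k$ has TT-rank at most $2s_k$ and that the differences $S^{\nu-1}-S^\nu$ are orthogonal. Each $\pi_\nu$ commutes with $\cP_{k-1}$ and preserves $\cV_k$, so $Y_k$ lies in the range of $\Delta_k$.

For $X\in\MS$, the tensor $\Delta_kX$ is $\cP_kZ_k$ with its upper left block set to zero. Both of its row blocks have rank at most $s_{k,\nu}$, and so do those of $\pi_{\nu-1}\Delta_kX$. By the Eckart--Young theorem,
\[
\|S^{\nu-1}-S^\nu\|\le\|\pi_{\nu-1}\Delta_k(T-X)\|\le\|\Delta_k(T-X)\| .
\]
Summing the squares over $\nu$ and $k$ gives the error bound.

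When the $r_k$ are scalars, the storage is $\sum_kn_k(2r_k+(d-2)r_k^2)$. Since $n_k\le2^{-j}n_{k+j}$, Minkowski's inequality gives $\sum_kn_ks_k^p\le(1-2^{-1/p})^{-p}\sum_kn_kr_k^p$ for $p=1,2$. The storage grows by a factor of at most $4(1-2^{-1/2})^{-2}<47$.
\end{proof}

\section{Conclusion}
Separated multiresolution decompositions can be recovered stably by a direct method, whatever the size of the residual. For small residuals, the alternating algorithm refines the result to the global optimum. Without separation, matrices can still be approximated quasi-optimally, while tensors require larger ranks unless $\mathrm P=\mathrm{NP}$. We have not optimized the residual threshold in Thm.~\ref{thm:main} or tested the algorithms numerically, and we do not know whether the factor $\sqrt{2L+1}$ in Thm.~\ref{thm:matrix} can be replaced by a constant.

\appendix
\section{Proofs of the convergence results}\label{app:conv}

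\begin{proof}[Proof of Thm.~\ref{thm:local}]
Put $\alpha=1/(4mK^2)$ and $\eta=1/(1500\,\ell m^3K^4)$.

We first bound a product of projections, by an argument familiar from subspace correction methods \cite{XZ}. Let $e_{-1}\in\cT_0+\ldots+\cT_L$, $e_k=(I-\Pi_k)e_{k-1}$ and $g_k=e_{k-1}-e_k$. Then $\sum_k\|g_k\|^2=\|e_{-1}\|^2-\|e_L\|^2$. Write $e_L=\sum_k\zeta_k$ with $\zeta_k\in\cT_k$. Since $e_k\perp\zeta_k$,
\[
\|e_L\|^2=\sum_k\langle e_L-e_k,\zeta_k\rangle=-\sum_{j=1}^L\langle g_j,\zeta_0+\ldots+\zeta_{j-1}\rangle\le K\sqrt L\,\|e_L\|\Bigl(\sum_j\|g_j\|^2\Bigr)^{1/2}.
\]
Hence $\|e_L\|^2\le\bigl(1-\frac1{1+LK^2}\bigr)\|e_{-1}\|^2$, which gives
\begin{equation}\label{eq:product}
\|e_L\|\le(1-2\alpha)\|e_{-1}\| .
\end{equation}

We next linearize the updates. For $\xi\in\cV_0\times\ldots\times\cV_L$, write $e=\sum_j\Pi_j\xi_j$ and $\omega_j=\xi_j-\Pi_j\xi_j$, and define the norm
\[
|\xi|=\|e\|+2m\sum_j\|\omega_j\| .
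\]
Assumption~\ref{as:ind} gives $\|\Pi_k\xi_k\|\le2K\|e\|$, and therefore
\begin{equation}\label{eq:norms}
\|\xi_k\|\le2K|\xi|,\qquad\Bigl\|\sum_{j\ne k}\xi_j\Bigr\|\le3K|\xi|,\qquad|\xi|\le3m\sum_j\|\xi_j\| .
\end{equation}
In terms of the errors $\xi_j=Y_j-X_j$, the $k$th update is the map $\Gamma_k$ that replaces $\xi_k$ by
\[
\round_k\Bigl(X_k+\cP_k\bigl(R-\textstyle\sum_{j\ne k}\xi_j\bigr)\Bigr)-X_k .
\]
Let $\Lambda_k$ be the linear map that replaces $\xi_k$ by $-\Pi_k\sum_{j\ne k}\xi_j$. It sets $\omega_k$ to zero and changes $e$ into $(I-\Pi_k)e-\Pi_k\sum_{j\ne k}\omega_j$. Thus $|\Lambda_k\xi|\le(1+\frac1{2m})|\xi|$. For $\Lambda=\Lambda_L\cdots\Lambda_0$, Eq.~\eqref{eq:product} gives
\[
|\Lambda\xi|\le(1-2\alpha)\|e\|+m\sum_j\|\omega_j\|\le(1-2\alpha)|\xi| .
\]

We now compare $\Gamma=\Gamma_L\circ\cdots\circ\Gamma_0$ with $\Lambda$. Note that $\|R\|\le\eta$ and $18m^2\|R\|\le\alpha\eta$. If $|\xi|\le4\eta$, the argument of $\round_k$ is within $13K\eta\le1/\ell$ of $X_k$. By Eqs.~\eqref{eq:reg} and~\eqref{eq:norms}, $\Gamma_k-\Lambda_k$ is Lipschitz on this ball, with constant
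\[
3m\cdot13\ell K\eta\cdot3K\le\frac{\alpha}{3m} .
\]
So $\Gamma_k$ is $(1+\frac1m)$-Lipschitz there. Also $|\Gamma_k(0)|\le6m\|R\|$, by Eq.~\eqref{eq:reg}. By induction, all stages of a sweep started in $\mathcal B=\{|\xi|\le\eta\}$ have norm at most $3|\xi|+18m^2\|R\|\le4\eta$. The identity
\[
\Gamma-\Lambda=\sum_k\Lambda_L\cdots\Lambda_{k+1}(\Gamma_k-\Lambda_k)\circ\Gamma_{k-1}\circ\cdots\circ\Gamma_0
\]
then shows that $\Gamma-\Lambda$ is $\alpha$-Lipschitz on $\mathcal B$. Hence $\Gamma$ is $(1-\alpha)$-Lipschitz on $\mathcal B$. Since $|\Gamma(0)|\le18m^2\|R\|\le\alpha\eta$, it maps $\mathcal B$ into itself. The initial error has norm at most $72m^2K\delta\le\eta$. Part (1) follows from the contraction principle and Eq.~\eqref{eq:norms}, as $4K\eta\le1/\ell$.

For part (2), the point $\xi^\circ=\bY^\circ-\bX$ lies in $\mathcal B$. By optimality, $Y_k^\circ$ is a nearest point of $\cM_k$ to $A_k=Y_k^\circ+\cP_k(T-Y^\circ)$, and $\|A_k-X_k\|\le9K\|R\|$. Eq.~\eqref{eq:reg} makes this nearest point unique. With optimal rounding, $\xi^\circ$ is therefore the fixed point of $\Gamma$. Otherwise, $\round_k(A_k)$ and $Y_k^\circ$ are both within $81\ell K^2\|R\|^2$ of $X_k+\Pi_k(A_k-X_k)$. It follows that $|\Gamma_k(\xi^\circ)-\xi^\circ|\le486\,\ell mK^2\|R\|^2$, and $|\Gamma(\xi^\circ)-\xi^\circ|$ is at most $3m$ times this. Dividing by $\alpha$ bounds the distance from $\xi^\circ$ to the fixed point, and Eq.~\eqref{eq:norms} finishes the proof.
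\end{proof}

We will use the following facts about tensor trains \cite{HRS,UV}. The tensors of a fixed TT-rank form a smooth manifold. At a minimal representation $G_1\cdots G_d$, the differential of the map from cores to tensors is onto the tangent space. Its kernel consists of the perturbations
\begin{equation}\label{eq:gauge}
\dot G_\nu=G_\nu A_\nu-A_{\nu-1}G_\nu,
\end{equation}
with constant square matrices $A_\nu$ and $A_0=A_d=0$. Here each core is a matrix whose entries are functions of one tensor index.

\begin{proof}[Proof of Lemma~\ref{lem:tt}]
(1) Work in $\cV_k$. The TT-SVD is the composition $\rho=\rho_{d-1}\circ\cdots\circ\rho_1$, where $\rho_\nu$ truncates the unfolding at $\nu$ to rank $r_{k,\nu}$. For $\|A-X_k\|\le\sigma/4$, unfold $A$ at $\nu$ and put $\widetilde A=\bigl[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\bigr]$. The corresponding symmetric matrix for $A-\rho_\nu(A)$ is
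\[
\frac1{2\pi i}\oint_{|z|=\sigma/2}z(z-\widetilde A)^{-1}\,dz ,
\]
and the resolvent has norm at most $4/\sigma$ on the contour. Differentiating under the integral and using the resolvent identity, we find that $D\rho_\nu$ is Lipschitz with constant $(\sigma/2)^2\cdot2(4/\sigma)^3=32/\sigma$.

At a matrix of rank $r_{k,\nu}$, the derivative of the nearest-point map $\rho_\nu$ is an orthogonal projection. So $\|D\rho_\nu\|_2\le1+1/d$ within distance $\sigma/(32d)$ of $X_k$. Within distance $\sigma/(96d)$, all partial compositions are therefore $3$-Lipschitz, and by the chain rule $D\rho$ is Lipschitz with constant $\ell_0=288\,d/\sigma$. At a point $Y\in\cM_k$ in this ball, $D\rho(Y)$ is a projection onto the tangent space, because $\rho$ maps into $\cM_k$ and fixes it. It is also a product of orthogonal projections, so it has norm at most one and must be the orthogonal projection $\Pi_Y$. This proves Eq.~\eqref{eq:reg} for the TT-SVD.

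Next let $Y,Y'\in\cM_k$ be nearest points to $A,A'$, with $t\le1/(8\ell_0)$. They lie within $2t$ of $X_k$, and $\Pi_Y(A-Y)=\Pi_{Y'}(A'-Y')=0$. Hence
\[
Y'-Y-\Pi_Y(A'-A)=(I-\Pi_Y)(Y'-Y)+(\Pi_Y-\Pi_{Y'})(Y'-A') .
\]
Taylor's theorem for $\rho$ bounds the first term on the right by $\frac12\ell_0\|Y'-Y\|^2\le2\ell_0t\|Y'-Y\|$. The second is at most $\ell_0t\|Y'-Y\|$. In particular $\|Y'-Y\|\le2\|A'-A\|$. Since $\|\Pi_Y-\Pi_k\|_2\le2\ell_0t$, Eq.~\eqref{eq:reg} holds with $\ell=8\ell_0$.

(2) Fix $1\le k\le L$ and take $J,N$ from Eq.~\eqref{eq:JN}. By Lemma~\ref{lem:sep}, $JX_j=0$ and $X_jN=0$ for $j\ge k$. A vector $\xi_j\in\cT_j$ is tangent to the matrices with the rank of $X_j$, so it has the form $X_jF+GX_j$. Thus $J\xi_jN=0$ for $j\ge k$, while $J\xi_jN=\xi_j$ for $j<k$. Therefore $\xi_0+\ldots+\xi_{k-1}=J(\xi_0+\ldots+\xi_L)N$, which gives the claim.

(3) Let $X_k=G_1^k\cdots G_d^k$ be minimal representations, with entries in $V_k$. Place the first cores side by side, the middle cores block diagonally, and the last cores on top of each other. By the rank hypothesis, this is a minimal representation of $X$.

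Suppose $\sum_k\xi_k=0$, where $\xi_k\in\cT_k$ comes from perturbations $\dot G_\nu^k$ with entries in $V_k$. The assembled perturbation has the form of Eq.~\eqref{eq:gauge}. In blocks, this says that
\[
\dot G_1^j=\sum_kG_1^kA_1^{kj},\qquad\dot G_d^k=-\sum_jA_{d-1}^{kj}G_d^j,
\]
and that $G_\nu^kA_\nu^{kj}=A_{\nu-1}^{kj}G_\nu^j$ for $k\ne j$ and $1<\nu<d$. For $k\neq j$, the tensor
\[
W_{kj}=G_1^k\cdots G_\nu^kA_\nu^{kj}G_{\nu+1}^j\cdots G_d^j
\]
is therefore independent of $\nu$. The diagonal blocks contribute nothing to $\xi_k$, so $\xi_k=\sum_{j\ne k}(W_{jk}-W_{kj})$. It remains to show that all $W_{kj}$ vanish.

Suppose $W_{kj}\ne0$ for some $k>j$, and fix this $j$. The formula for $\dot G_1^j$ shows that $\sum_{k>j}G_1^kA_1^{kj}$ has entries in $V_j$. Adding $t$ times this matrix to $G_1^j$ gives $X_j+t\sum_{k>j}W_{kj}\in\cM_j$. For each $k>j$, subtracting $tA_{d-1}^{kj}G_d^j$ from $G_d^k$ gives $X_k-tW_{kj}\in\cM_k$. This is a line of decompositions of $X$, which contradicts isolation. The case $k<j$ follows by reversing the order of the modes.
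\end{proof}

To pass from local to global optimality, we need all good decompositions to be close to $\bX$.

\begin{lemma}\label{lem:stable}
In the setting of Thm.~\ref{thm:main}(2), every decomposition $\bY$ with $\|Y-X\|\le\sigma/(2K)$ satisfies $\|Y_k-X_k\|\le4K\|Y-X\|$ for all $k$.
\end{lemma}
\begin{proof}
Fix $1\le k\le L$, and put $E=Y-X$ and $s=s_{k,\mu}$. By Lemma~\ref{lem:sep}, $Z_k$ has rank $s$. If $D_0$ is its lower right block, Eq.~\eqref{eq:JN} gives $Z_k=\bigl[\begin{smallmatrix}\Phi\\I\end{smallmatrix}\bigr]D_0\begin{bmatrix}\Psi&I\end{bmatrix}$. The $s$th singular value of $D_0$ is therefore at least $\sigma/K$.

Let $H_k',Z_k'$ be the head and tail of $\bY$, and let $B,C,D$ be the blocks of $Y$ outside the corner. These are also blocks of $Z_k'$, which has rank at most $s$, and $\|D-D_0\|\le\sigma/(2K)$. Hence $\rank D=\rank Z_k'=s$ and $\|D^+\|_2\le2K/\sigma$, and $J'=\begin{bmatrix}I&-BD^+\end{bmatrix}$ satisfies $J'Z_k'=0$. As before, $\|B-\Phi D\|\le\sqrt K\|E\|$. Writing $BD^+=\Phi DD^++(B-\Phi D)D^+$ shows that $\|J'\|_2\le2\sqrt K$. Finally, $H_k'-H_k=J'EN$ has norm at most $2K\|E\|$. Take differences of consecutive heads.
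\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(2)]
By Lemma~\ref{lem:tt}, Thm.~\ref{thm:local} applies with $\ell=2304\,d/\sigma$ and $K=1/\sin^2\theta$. Take $c=10^{-6}/2304$, so that $\|R\|\le\delta/\sqrt d$. Since $1+q\le2\sqrt d$, Eq.~\eqref{eq:main} shows that the output of Alg.~\ref{alg} is an admissible initial guess.

Any decomposition with $\|T-Y\|\le\|R\|$ has $\|Y-X\|\le2\|R\|\le\sigma/(2K)$, and so $\|Y_k-X_k\|\le8K\|R\|$ by Lemma~\ref{lem:stable}. These decompositions form a nonempty compact set, so an optimal one exists. By Thm.~\ref{thm:local}(2), every optimal decomposition equals the limit obtained with optimal rounding, and it is therefore unique. The remaining claims are those of Thm.~\ref{thm:local}.
\end{proof}

\section{Proof of Thm.~\ref{thm:hard}}\label{app:hard}
In both parts, $n_1=bn_0$ and $T$ is the extension of a tensor $S$ on the coarse grid. We write $e_i$ for the standard basis of $\mathbb R^{n_0}$.

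(1) The reduction is in the spirit of the link between slice rank and vertex covers used in \cite{BI}. It is NP-hard to decide whether a bipartite graph with $h$ vertices on each side contains a complete bipartite subgraph with $p$ vertices on each side, where $1\le p<h$ \cite[Problem GT24]{GJ}. List the non-adjacent pairs of left and right vertices as $(i_a,j_a)$. Let $n_0$ be the least power of $b$ with $n_0\ge h^2$, and put
\[
S=\sum_ae_{i_a}\otimes e_a\otimes e_{j_a}\otimes e_1^{\otimes(d-3)},
\]
with $r_0=(h-p,n_0,1,\ldots,1)$ and $r_1=(n_0,h-p,1,\ldots,1)$.

Suppose there is such a subgraph, with sides $I_1$ and $I_2$. Every $a$ has $i_a\notin I_1$ or $j_a\notin I_2$. The terms of the first kind sum to a tensor of rank at most $r_0$, and the others to a tensor of rank at most $r_1$. So $T\in\MS$.

Suppose there is none, and let $X\in\MS$. Average $X$ onto the coarse grid and fix all indices after the third to $1$. This increases neither the ranks nor the error. The first mode of $X_0$ and the third mode of $X_1$ now lie in subspaces $U$ and $W$ of dimension at most $h-p$. Applying $P_{U^\perp}\otimes I\otimes P_{W^\perp}$ gives
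\[
\|T-X\|^2\ge\sum_ax_{i_a}y_{j_a},\qquad x_i=\|P_{U^\perp}e_i\|^2,\quad y_j=\|P_{W^\perp}e_j\|^2 .
\]
Both $x$ and $y$ lie in the polytope $\{z\in[0,1]^h:\sum_iz_i\ge p\}$, whose vertices are indicator vectors of sets with at least $p$ elements. The bilinear sum is minimized at a pair of vertices. There it counts the non-adjacent pairs between two such sets, so it is at least $1$.

(2) We reduce from exact cover by $3$-sets \cite[Problem SP2]{GJ}. Let $\mathcal C_1,\ldots,\mathcal C_h$, with $h>p\ge1$, be three-element sets whose union is $\{1,\ldots,3p\}$. Take $d=6p$, let $n_0$ be the least power of $b$ with $n_0\ge2h$, and put
\[
S_a=\bigotimes_{i=1}^{3p}\bigl(e_a\otimes e_a+\mathbf 1_{i\in\mathcal C_a}\,e_{h+a}\otimes e_{h+a}\bigr),\qquad S=\sum_{a=1}^hS_a .
\]
The $S_a$ use disjoint indices in every mode. Hence $\sum_{a\in\mathcal A}S_a$ has rank $|\mathcal A|$ at the even cuts, and rank $|\mathcal A|+|\{a\in\mathcal A:i\in\mathcal C_a\}|$ at the cut $2i-1$. Let $r_0$ equal $p$ at the even cuts and $p+1$ at the odd cuts, and let $r_1$ be the TT-rank of $S$ minus $r_0$. Every exact cover $\mathcal A$ gives a decomposition with $X_0=\sum_{a\in\mathcal A}S_a$.

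Conversely, let $T=X_0+X_1$ be a decomposition. Both terms then lie on the coarse grid, and their ranks add exactly at every cut. So the column and row spaces of $X_0$ lie in those of $S$. Grouping the modes at the cuts $2$ and $4$, write $S_a=u_a\otimes v_a\otimes w_a$, where each of the three families is linearly independent. The cut $2$ places $X_0$ in the span of the tensors $u_a\otimes v_{a'}\otimes w_{a'}$, and the cut $4$ places it in the span of the $u_a\otimes v_a\otimes w_{a'}$. Thus $X_0=\sum_a\lambda_aS_a$. Additivity at the cut $2$ forces $\lambda_a\in\{0,1\}$, and the ranks $r_0$ then say that $\{a:\lambda_a=1\}$ is an exact cover.

The decompositions therefore correspond to the exact covers. There are finitely many, so each is isolated. Since $\lambda_a$ is the entry $(a,\ldots,a)$ of $X_0$, an approximation with error below $1/2$ reveals an exact cover whenever one exists. \qed

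\end{document}
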